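# A Near-Optimal Restart Strategy for Piecewise-Stationary Combinatorial Semi-Bandits, and the $T^{3/5}$ Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the `GLR-CUCB` algorithm of Zhou, Wang, Varshney and Lim can be improved by a better restart strategy. Let $N$, $K$ and $T$ be the numbers of stationary segments, base arms and rounds, and let super arms have bounded size. With no assumption on gaps or segment lengths, the best worst-case regret that any restart strategy can give `CUCB` is $\widetilde\Theta((NK)^{2/5}T^{3/5})$. The lower bound allows every change detector and every timing of the uniform exploration. For global restarts it holds in ordinary multi-armed bandits. For local restarts and per-arm sliding windows it holds with super arms of size two, when the oracle may alternate between two valid rules. The rate is attained by adding a timer to `GLR-CUCB`, which improves the $T^{2/3}$ gap-free bound previously known for approximation oracles. Without the timer, the worst-case regret is $\widetilde\Theta((NK)^{1/4}T^{3/4})$ under the original tuning and $\widetilde\Theta((NK)^{1/3}T^{2/3})$ under the best one.

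## 1 Introduction

In a combinatorial semi-bandit, a learner repeatedly plays a set of base arms and sees the outcome of each. The standard algorithm, `CUCB` (Chen et al., 2013), passes upper confidence bounds to an optimization oracle, which may be approximate. If the reward distributions change at unknown times, old observations become misleading and some must be discarded.

*Passive* methods discard data on a fixed schedule, using sliding windows or periodic restarts (Garivier and Moulines, 2011; Besbes et al., 2014). For nonlinear rewards and approximation oracles, the best gap-free guarantee we know is of this kind. Chen et al. (2021) obtain $\widetilde{\mathcal O}((NK)^{1/3}T^{2/3})$ for bounded super-arm size.

*Active* methods add a change detector and some uniform exploration, and restart at each alarm (Liu et al., 2018; Cao et al., 2019; Besson et al., 2022; Gerogiannis et al., 2026). `GLR-CUCB` (Zhou et al., 2020) is the combinatorial member of this family. Their $\sqrt T$ guarantees require large, well-separated changes. With exact optimization, other designs avoid this requirement by re-exploring at many scales while keeping their old estimates (Auer et al., 2019; Chen et al., 2021; Wei and Luo, 2021).

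Zhou et al. prove an $\Omega(\sqrt{NKT})$ lower bound for all policies. They also find that a local-restart variant, `LR-GLR-CUCB`, can beat even a baseline that is told when to restart, and they propose looking for better restart strategies. We ask what the *best possible* strategy achieves if the `CUCB` indices and the uniform exploration are kept.

Our contributions are the following.

- We add a timer to `GLR-CUCB` and prove regret $\widetilde{\mathcal O}((NK)^{2/5}T^{3/5})$ for monotone Lipschitz rewards, any approximation oracle and arbitrary change-points.
- We show that no global restart strategy does better, even in multi-armed bandits. The strategy may use the entire history and unlimited computation.
- We prove the same bound for strategies that discard data separately for each arm. The obstruction is the oracle's freedom to choose among valid answers.
- We determine the worst-case regret of `GLR-CUCB` itself as a function of its exploration rate. Under its exploration schedule, beating $T^{2/3}$ requires restarting when nothing has changed.

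Section 2 defines the class of policies and Section 3 gives the algorithm. Sections 4 and 5 state the upper and lower bounds. Complete proofs are in the appendices.

## 2 Problem Formulation and Background

### 2.1 Piecewise-Stationary Combinatorial Semi-Bandits

We use the model of Zhou et al. There are $K$ base arms, covered by a family $\mathcal F$ of super arms of size at most $m$. The reward vectors $X_t\in[0,1]^K$ are independent across rounds and have means $\mu_t$. Their distributions are fixed in advance and are constant on each of at most $N$ segments. Playing $S_t$ reveals $(X_{k,t})_{k\in S_t}$ and a reward with mean $r_{\mu_t}(S_t)$.

**Assumption 2.1.** The function $r_\mu(S)\in[0,1]$ is nondecreasing in $\mu$, and $|r_\mu(S)-r_{\mu'}(S)|^2\le\sum_{k\in S}(\mu_k-\mu'_k)^2$.

Other ranges and Lipschitz constants are handled by rescaling $r$.

**Assumption 2.2.** For some $\alpha\in(0,1]$, each call $\mathrm{Oracle}(U)$ with $U\in[0,1]^K$ returns a super arm $S$ with $r_U(S)\ge\alpha\max_{S'}r_U(S')$. Different calls need not use the same rule.

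The regret is
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\Big(\alpha\max_{S\in\mathcal F} r_{\mu_t}(S)-r_{\mu_t}(S_t)\Big).$$

Throughout, $h=T/(NK)\ge2$ and $\lambda=4\log T$. The letters $c,C$ denote positive absolute constants, and $c_\alpha,C_\alpha$ depend only on $\alpha$.

### 2.2 Forgetting Policies

**Definition 2.3.** A *forgetting policy* keeps a cut-off $\tau_k$ for each base arm, initially $0$. It is run by a *controller*, which is an arbitrary randomized function of the whole history, including discarded observations.

Before round $t$, the controller may increase any cut-offs to any values at most $t-1$. The *window* of arm $k$ consists of its observations from rounds $\tau_k+1,\dots,t-1$. It has age $s_k=t-1-\tau_k$, size $n_k$ and mean $\hat\mu_k$. The index is $U_k=1$ if $n_k=0$, and otherwise
$$U_k=\min\{1,\ \hat\mu_k+\sqrt{b_k/n_k}\},\qquad \tfrac32\log s_k\le b_k\le\lambda, \tag{1}$$
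where the controller chooses $b_k$. The controller then takes one of two steps.

- An *oracle step* plays $\mathrm{Oracle}(U)$.
- A *forced step* plays a super arm containing a target arm. Either all targets are drawn uniformly at random, or each target is arm $1$ or the successor of the previous target.

The policy is *global* if all its cut-offs are always equal.

`GLR-CUCB` and the sliding-window algorithm of Chen et al. (2021) are global policies. Local restarts, and restarts backdated to an estimated change-point, are also forgetting policies. Under both target rules, for every integer $q\ge1$,
$$\mathbb E[\#\text{forced steps whose target is a multiple of }q]\le\mathbb E[\#\text{forced steps}]/q. \tag{2}$$

### 2.3 The GLR Change-Point Detector

Given $n$ observations, the detector fires if for some $s<n$
$$s\,\mathrm{kl}(\hat\mu_{1:s},\hat\mu_{1:n})+(n-s)\,\mathrm{kl}(\hat\mu_{s+1:n},\hat\mu_{1:n})\ge\beta(n,\delta).$$
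Here $\mathrm{kl}$ is the Bernoulli relative entropy and $\beta$ is the threshold of Besson et al. (2022), also used by Zhou et al. We need two of its properties.

**Lemma 2.4** (Besson et al., 2022). On an infinite i.i.d. sequence in $[0,1]$, the detector ever fires with probability at most $\delta$. Moreover, $\beta(n,1/T)\le C\log T$ for $n\le T$.

## 3 The `Timed-GLR-CUCB` Algorithm

**Algorithm 1.** The inputs are an exploration rate $p\in(0,1/2]$ and an integer timer $w\ge K$. Set $\tau=0$ and $P=\lfloor K/p\rfloor$. In each round $t$:

1. If $k=(t-\tau)\bmod P$ lies in $\{1,\dots,K\}$, play a super arm containing $k$.
2. Otherwise play $\mathrm{Oracle}(U)$, where $U$ is given by (1) with $\tau_k=\tau$ and $b_k=\frac32\log s_k$.
3. For each observed arm, run the detector with $\delta=1/T$ on its observations since round $\tau+1$.
4. If a detector fires, **or if $t-\tau=w$**, set $\tau=t$.

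For $w=T$ this is `GLR-CUCB`, with indices truncated to the domain of $r$. Periodic restarts are a standard device (Besbes et al., 2014). The gain comes from combining them with the detector, which catches large changes quickly, while the timer limits how long a small change goes unnoticed.

An *epoch* is the interval between consecutive restarts. An alarm is *false* if the epoch that it ends lies inside one segment.

## 4 Regret Upper Bound

**Theorem 4.1.** Under Assumptions 2.1 and 2.2, Algorithm 1 satisfies
$$\mathcal R(T)\le \underbrace{2pT}_{(a)}+\underbrace{C\lambda T\sqrt{K/w}}_{(b)}+\underbrace{C\lambda\sqrt{NKT}}_{(c)}+\underbrace{C\sqrt{mK\lambda/p}\,\min\{N\sqrt w,\sqrt{NT}\}}_{(d)}.$$

Term (a) pays for forced steps. Terms (b) and (c) pay for relearning after timer restarts and after changes. Term (d) pays for changes that have not yet caused a restart.

**Corollary 4.2.** Let $w=\lceil K/p^2\rceil$.

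1. ($N$ known) With $p=\min\{\frac12,(\sqrt m\,NK/T)^{2/5}\}$, we have $\mathcal R(T)=\mathcal O(m^{1/5}(NK)^{2/5}T^{3/5}\log T)$.
2. ($N$ unknown) With $p=\min\{\frac12,(\sqrt m\,K/T)^{2/5}\}$, we have $\mathcal R(T)=\mathcal O(m^{1/5}NK^{2/5}T^{3/5}\log T)$.

*Proof.* If $p=1/2$, use $\mathcal R(T)\le T$. Otherwise (b) is at most $C\lambda pT$ and (d) is at most $C\sqrt{m\lambda}\,NKp^{-3/2}$. Substitute $p$. ∎

*Remark 4.1.* The proof of Theorem 4.1 never shows that a change is detected. It uses only that a silent detector keeps each index close to the mean of the recent observations. This is why no separation assumption is needed. Gafni et al. (2026) study the related problem of tracking a fully observed mean without such an assumption.

## 5 Regret Lower Bounds

**Theorem 5.1** (Global restarts). Let $K\ge12$, $N\ge4$ and $h\ge C\log^3T$. For every global policy there is a $K$-armed bandit, with at most $N$ segments and a fixed exact oracle, on which
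$$\mathcal R(T)\ge c\,(NK)^{2/5}T^{3/5}/\log T.$$

*Proof sketch.* Some arms have a gap of order $h^{-2/5}$. Windows younger than about $Kh^{4/5}$ rounds cannot separate them from the best arm, so a policy with low regret must usually keep old windows. Other arms have gap $g=h^{-1/5}$. While the windows are old, the oracle hardly plays these arms, and the affordable forced steps cannot reveal an increase of $2g$. We hide such an increase in a short interval, as in Garivier and Moulines (2011). Repeating this order $N$ times needs a further device, because earlier increases remain in the windows. See Appendix B.

*Remark 5.1.* The proof uses only three properties of the index:

- an empty window has the largest possible index;
- $\hat\mu_k\le U_k\le\hat\mu_k+\sqrt{\lambda/n_k}$;
- $U_k\ge\hat\mu_k+1/(4\sqrt{n_k})$ when $\hat\mu_k\in[\frac14,\frac12]$ and $s_k\ge2$.

It therefore also covers untruncated UCB indices, and kl-UCB indices with exploration level between $1/3$ and $2\lambda$.

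*Remark 5.2.* Local restarts need a different instance. In a multi-armed bandit where empty windows have index $+\infty$, a controller can select any arm by emptying its window. It can thus imitate any policy.

**Theorem 5.2** (Arbitrary forgetting). Let $\alpha\in(0,1]$, $K\ge C_\alpha$, $N\ge3$ and $h\ge C_\alpha\log^3T$. For every forgetting policy there is an instance with $m=2$ and at most $N$ segments on which
$$\mathcal R(T)\ge c_\alpha\,(NK)^{2/5}T^{3/5}.$$
The oracle alternates between two fixed $\alpha$-approximation rules on a fixed schedule. For $\alpha<1$ the reward function is linear.

*Proof sketch.* Both rules play an arm when its index exceeds a threshold, and Assumption 2.2 permits a range of thresholds. Under the high threshold, the controller must discard much of an arm's window to get the arm played. Under the low threshold, the oracle then keeps playing that arm at a small loss until the window is refilled. Monitoring through the oracle therefore costs as much as a restart. See Appendix C.

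Corollary 4.2 and Theorem 5.2 determine the minimax regret of forgetting policies up to one logarithmic factor, for fixed $m\ge2$ and $\alpha$.

**Theorem 5.3** (No timer). Assume the conditions of Theorem 5.1, and let $25/h\le p\le1/2$. There is a $K$-armed bandit with at most $N$ segments on which `GLR-CUCB` has
$$\mathcal R(T)\ge c\big(pT+\sqrt{NKT/p}\,/\log T\big).$$
The same holds with any other detector whose probability of ever raising a false alarm is at most $1/4$ on such bandits.

*Remark 5.3.* Theorem 4.1 with $w=T$ matches this bound up to logarithms, for bounded $m$. The tuning $p=\sqrt{NK\log T/T}$ of Zhou et al. gives $\widetilde\Theta((NK)^{1/4}T^{3/4})$. The best tuning, $p\approx h^{-1/3}$, gives $\widetilde\Theta((NK)^{1/3}T^{2/3})$. Their own upper bound is unaffected, since it depends on the gaps and assumes long segments.

## 6 Conclusion and Future Work

The best restart strategy for `CUCB` with uniform exploration has worst-case regret $\widetilde\Theta((NK)^{2/5}T^{3/5})$, and the GLR detector with a timer attains it. Reaching $\sqrt{NKT}$ requires changing the indices, exploring non-uniformly, or being able to undo a restart.

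We have not determined the logarithmic factors, the optimal dependence on $m$, or the price of not knowing $N$. It is also open whether Theorem 5.2 holds for an oracle that uses a single fixed rule.

# Appendices

Let $\mathcal G$ be the following event. For every arm $k$ and every interval of rounds, the $n$ observations of $k$ in that interval satisfy $|\sum(X_{k,t}-\mu_{k,t})|\le\sqrt{\lambda n}$. Apply the Azuma–Hoeffding inequality to the first $n$ observations after each starting round. A union bound gives $\mathbb P(\mathcal G^c)\le2KT^2e^{-2\lambda}\le2T^{-5}$.

## A Proof of Theorem 4.1

**Epochs.** Let $E$ be the number of epochs. At most $T/w$ end by the timer, at most $N-1$ meet more than one segment, and one is last. Every other epoch ends with a false alarm. Given the history at the start of an epoch, this has probability at most $K/T\le1/2$ by Lemma 2.4. Hence $\mathbb E E\le T/w+N+\mathbb EE/2$, so
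$$\mathbb E E\le2(T/w+N).$$
Since $w\ge K$ and $NK\le T$, it follows that
$$K\,\mathbb EE\le2T\sqrt{K/w}+2\sqrt{NKT}. \tag{3}$$
There are at most $KT/P+KE\le2pT+KE$ forced steps. Their regret is covered by terms (a)–(c).

**Accuracy of the indices.** A *piece* is a nonempty intersection of an epoch with a segment. There are at most $E+N$ pieces. Let $j_k(t)$ be the number of observations of arm $k$ before round $t$ in the piece containing $t$. We claim that on $\mathcal G$,
$$|U_k-\mu_{k,t}|\le C\sqrt{\lambda/(j_k(t)+1)}. \tag{4}$$

This is trivial if $j=j_k(t)=0$. Otherwise let $\bar X$ be the mean of these $j$ observations, so that $|\bar X-\mu_{k,t}|\le\sqrt{\lambda/j}$. They are the last $j$ observations in the window. If $j=n_k$, then $\bar X=\hat\mu_k$. If $j<n_k$, the detector did not fire on the current window, so Pinsker's inequality gives
$$2j(\bar X-\hat\mu_k)^2\le j\,\mathrm{kl}(\bar X,\hat\mu_k)\le C\lambda.$$
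The bonus in (1) is at most $\sqrt{\lambda/j}$, and truncation at $1$ cannot increase the error. This proves (4).

**Oracle steps.** Let $S_t^*$ be optimal at round $t$. Since $r_U(S_t)\ge\alpha r_U(S_t^*)$, the regret of an oracle step is at most $D_t+D_t'$, where
$$D_t=|r_U(S_t)-r_{\mu_t}(S_t)|,\qquad D'_t=\big(r_{\mu_t}(S^*_t)-r_U(S^*_t)\big)_+.$$

Within a piece, each play of $k$ increases $j_k$ by one. On $\mathcal G$, Assumption 2.1 and (4) therefore give
$$\sum_tD_t^2\le C\lambda\sum_t\sum_{k\in S_t}\frac1{j_k(t)+1}\le C\lambda^2K(E+N).$$
By the Cauchy–Schwarz and Jensen inequalities,
$$\mathbb E\Big[\mathbb 1_{\mathcal G}\sum_t D_t\Big]\le C\lambda\sqrt{KT(T/w+N)},$$
which is covered by (b) and (c).

For $D_t'$, first consider a piece that begins its epoch. By monotonicity, $D'_t=0$ unless $U_k<\mu_{k,t}$ for some $k$. Oracle steps occur only at ages $s\ge K$. Condition on the history at the start of the epoch. Hoeffding's inequality, with a union bound over arms and window sizes, bounds the probability of such a failure at age $s$ by $Ks\cdot s^{-3}$. The sum over $s\ge K$ is at most $2$. These pieces thus contribute at most $2\,\mathbb EE$, which is bounded by (3).

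Every other piece begins at a change-point. There are fewer than $N$ such pieces, and their lengths $L_1,L_2,\dots$ are at most $w$ and sum to at most $T$. Any $P$ consecutive rounds of an epoch observe every arm. So at the $i$th round of a piece, $j_k+1\ge i/P$ for all $k$. By (4), $D_t'\le C\sqrt{m\lambda P/i}$ on $\mathcal G$. These pieces contribute at most
$$C\sqrt{m\lambda P}\sum_n\sqrt{L_n}\le C\sqrt{mK\lambda/p}\,\min\{N\sqrt w,\sqrt{NT}\},$$
which is (d). Finally, $\mathcal G^c$ contributes at most $2T^{-4}$. ∎

## B Proofs of Theorems 5.1 and 5.3

### B.1 Two Standard Lemmas

**Lemma B.1.** Let $z_1,\dots,z_n\ge0$ and $\theta>0$. Call $t$ *heavy* if $z_{s+1}+\dots+z_t\ge\theta(t-s)$ for some $0\le s<t$. At most $\sum_i z_i/\theta$ indices are heavy.

*Proof.* Select the interval $(s,t]$ of the largest heavy index, and repeat among the heavy indices at most $s$. The selected intervals are disjoint and cover all heavy indices. Their total length is at most $\sum_i z_i/\theta$. ∎

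In all our hard instances the arms are independent. The super-arm reward is a function of the observed base rewards, so it carries no further information.

**Lemma B.2.** Let $\mathbb P_0$ and $\mathbb P_1$ differ only in that a Bernoulli arm has its mean raised by $2g$ during an interval $I$, with both means in $[\frac14,\frac34]$. Let $n$ count the plays of this arm in $I$. For every $u\ge0$,
$$\mathbb P_1(n\le u)\ge\mathbb P_0(n\le u)-4g\sqrt u.$$

*Proof.* Let $\mathbb P'$ raise the mean only for the first $\lfloor u\rfloor$ plays in $I$. Then $\mathbb P'(n\le u)=\mathbb P_1(n\le u)$. The chain rule gives $\mathrm{KL}(\mathbb P_0,\mathbb P')\le\frac{16}3u(2g)^2$. Apply Pinsker's inequality. ∎

### B.2 The Construction

The parameters are gaps $0<a\le g\le1/20$ and integers $\gamma\ge2$ and $\ell\ge2/g^2$. Put
$$Q=\lceil50000\lambda\rceil,\quad W=Q\ell,\quad H=\gamma W,\quad J=\lfloor N/4\rfloor,\quad \kappa=\Big\lfloor\frac{\lfloor K/2\rfloor-1}2\Big\rfloor.$$
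Then $\kappa\ge\max\{2,K/8\}$. Our choices will satisfy $H\le T/N$.

There are $J$ *periods*. Each consists of a *boost stage* followed by a *test stage*, both of length $H$. Leftover rounds keep the last distribution. The arms are as follows.

- The *leader* is the largest even-numbered arm. It pays $1$ in boost stages and $1/2$ in test stages.
- There are $\kappa$ even-numbered *rivals*, which always pay $1/2-a$.
- There are $\kappa$ even-numbered *hidden arms*, which are Bernoulli with mean $1/2-g$.
- All other arms pay $0$.

The oracle returns an arm of largest index and breaks ties toward the smallest arm number. Playing an odd arm costs at least $1/2$. By (2) with $q=2$,
$$\mathbb E[\#\text{forced steps}]\le4\mathcal R(T). \tag{5}$$

Each test stage is divided into $\gamma$ *blocks* of length $W$, and each block into $Q$ *slots* of length $\ell$. A *cell* is a pair of a slot and a hidden arm. A *bump* in a cell raises that arm's mean to $1/2+g$ during that slot. Each period receives at most one bump, so there are at most $4J\le N$ segments.

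We choose the bumps in chronological order. When treating period $j$, we write $\mathbb P_0$ for the law with the earlier choices fixed and no further bump. Later choices do not affect period $j$.

The boost stages prevent old bumps from attracting plays. Let $z_j$ count the rounds of boost stage $j$ in which the leader is not played. Call period $j$ *spoiled* if $j$ is heavy for this sequence with $\theta=H/2$. Its probability $\sigma_j$ of being spoiled depends only on the earlier choices. Each round counted by $z_j$ costs at least $1/2$, so Lemma B.1 gives
$$\sum_j\sigma_j\le4\mathcal R(T)/H. \tag{6}$$

**Lemma B.3.** Suppose that $\mathcal G$ holds and that period $j$ is unspoiled and has no bump. If an oracle step in its test stage plays a hidden arm $k$, then $n_k\le4\lambda/g^2$.

*Proof.* Assume $n_k\ge1$. If the window lies inside period $j$, the leader's index is at least $1/2$, while $U_k\le1/2-g+2\sqrt{\lambda/n_k}$. The claim follows.

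Otherwise the window begins in a period $j-d$ with $d\ge1$. As period $j$ is unspoiled, the leader's window contains at least $dH/2$ ones. It contains at most $(d+1)H\le2dH$ values $1/2$. The leader's index is therefore at least $3/5\ge1/2+2g$. Since $U_k\le1/2+g+2\sqrt{\lambda/n_k}$, the claim follows again. ∎

Call a block $(s,s+W]$ *intact* if the cut-off is at most $s$ throughout it. Call it *quiet* if it is intact and contains at most $\kappa/g^2$ forced steps.

**Lemma B.4.** Suppose that with $\mathbb P_0$-probability at least $3/4$, at least half of the blocks of period $j$ are quiet. Then some bump makes the expected regret of test stage $j$ at least $\frac{g\ell}8(\frac14-\sigma_j)$.

*Proof.* With $\mathbb P_0$-probability at least $1/2-\sigma_j$, half of the blocks are quiet, $\mathcal G$ holds, and the period is unspoiled. Work on this event.

During an intact block, every observation made in the block stays in the window. By Lemma B.3, oracle steps play each hidden arm at most $4\lambda/g^2+1\le5\lambda/g^2$ times in the block. A quiet block thus has at most $6\lambda\kappa/g^2$ plays of hidden arms. At least half of its $Q\kappa$ cells have at most $u=12\lambda/(Qg^2)$ plays. So at least a quarter of all cells of the stage have at most $u$ plays.

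By averaging, some cell has $\mathbb P_0(n\le u)\ge\frac14(\frac12-\sigma_j)$. Put the bump there. As $4g\sqrt u\le1/16$, Lemma B.2 gives $\mathbb P_1(n\le u)\ge\frac14(\frac14-\sigma_j)$. Since $u\le1/g^2\le\ell/2$, the event $n\le u$ entails regret at least $g\ell/2$ in the slot. ∎

### B.3 Proof of Theorem 5.1

Choose
$$g=h^{-1/5},\qquad\gamma=\lfloor h^{1/5}\rfloor,\qquad\ell=\lfloor Kh^{4/5}/Q\rfloor,\qquad a=\sqrt{\kappa/(128W)}.$$
For $h\ge C\log^3T$ the conditions of Section B.2 hold. We also have $\gamma\ge8$, $H\ge Kh/4$, $a\ge h^{-2/5}/32$ and $aW\le\kappa/g^2$.

Let $Z_j$ be the sum of the gaps of the arms played in test stage $j$, plus the number of forced steps in that stage. By (5), $\sum_j\mathbb EZ_j\le5\mathcal R(T)$. Put $\rho=aH/(140\lambda)$.

**Claim.** If period $j$ has no bump and $Z_j\le\rho$, then at least half of its blocks are quiet.

Call a round of the test stage *young* if its window lies inside the stage and has age at most $2W$. Suppose that an oracle step plays the leader at a young round $t$ with cut-off $\tau$. Let $n$ be the smallest window size of a rival.

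The tie-breaking rule forces $n\ge1$, so the age is at least $\kappa\ge2$. Also $n\le2W/\kappa$, so $a\le1/(8\sqrt n)$. That rival's index is thus at least
$$\frac12-a+\frac1{4\sqrt n}\ge\frac12+\frac1{8\sqrt n}.$$
The leader's index is no smaller, so its window has size at most $64\lambda n$. On the other hand, the interval $(\tau,t]$ contains at least $\kappa n\ge2n$ plays of rivals. Non-leader plays therefore make up a fraction at least $2/(64\lambda+3)\ge1/(33\lambda)$ of this interval.

The stage has at most $Z_j/a$ non-leader plays. By Lemma B.1, there are at most $33\lambda Z_j/a$ such rounds $t$. Adding the non-leader plays and the forced steps, at most $35\lambda Z_j/a\le H/4$ rounds are young.

If a block contains a round that is not young, then the preceding block is intact, because the cut-off never decreases. So at least $3\gamma/4-1$ blocks are intact. At most $\rho g^2/\kappa\le\gamma/8$ blocks contain more than $\kappa/g^2$ forced steps. Hence at least $5\gamma/8-1\ge\gamma/2$ blocks are quiet, which proves the claim.

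If $\mathbb P_0(Z_j>\rho)\ge1/4$, give period $j$ no bump. Otherwise give it the bump of Lemma B.4. In both cases
$$\mathbb EZ_j\ge\rho'(1/4-\sigma_j),\qquad\rho'=\min\{\rho,\ g\ell/8\}\le H/4.$$
Summing over $j$ and using (6) gives $5\mathcal R(T)\ge\rho'J/4-\mathcal R(T)$. Since $\rho'\ge cKh^{3/5}/\lambda$ and $J\ge N/8$,
$$\mathcal R(T)\ge cNKh^{3/5}/\lambda=c\,(NK)^{2/5}T^{3/5}/\lambda.\qquad∎$$

### B.4 Proof of Theorem 5.3

Without the timer, the first false alarm must end one of the first $N$ epochs. By Lemma 2.4, the GLR detector raises one with probability at most $NK/T\le1/4$. It therefore suffices to treat a general detector as in the theorem.

At least a fraction $p$ of every epoch consists of forced steps. So (5) gives $\mathcal R(T)\ge pT/4$ on every instance of Section B.2. If $p\ge h^{-1/3}$, then $pT\ge\sqrt{NKT/p}$ and we are done.

Otherwise choose
$$\gamma=2,\qquad\ell=\lfloor Kh/(2Q)\rfloor,\qquad a=g=1/(4\sqrt{ph}).$$
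Then $g\le1/20$ and $2/g^2\le32h^{2/3}\le\ell$.

If there is no false alarm, a test stage without a bump contains at most one alarm. One of its two blocks is then intact. That block has at most $2pW+K\le2pKh\le\kappa/g^2$ forced steps, so it is quiet. Thus Lemma B.4 applies in every period, and (6) gives $\mathcal R(T)\ge g\ell J/32-\mathcal R(T)$. Finally, $g\ell J\ge c\sqrt{NKT/p}/\lambda$. ∎

## C Proof of Theorem 5.2

### C.1 The Instance

First let $\alpha<1$. Put
$$a=h^{-2/5},\quad g=h^{-1/5},\quad W=\lfloor Kh^{4/5}\rfloor,\quad\gamma=\lfloor h^{1/5}\rfloor,\quad q=\lceil4/\alpha\rceil.$$
Take $C_\alpha$ large enough that $g\le\min\{1-\alpha,1/8\}$ and $K\ge8q$.

An arm whose number is not a multiple of $q$ belongs only to its singleton, which has reward $0$. Four of the multiples of $q$ are *anchors*. They always pay $1$, so their indices always equal $1$. The other $\kappa\ge K/(4q)$ multiples are *hidden arms*, which are Bernoulli with mean $1/2$.

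Write $x_k=\mu_k-1/2$ for a hidden arm $k$. The remaining super arms are as follows.

| Super arm | Members | Reward when the anchors equal $1$ |
|---|---|---|
| $A$ | anchor 1 | $\frac12$ |
| $B$ | anchor 2 | $\frac\alpha2$ |
| $A_k$ | anchor 3 and $k$ | $\frac12+\frac\alpha2(x_k-g)$ |
| $B_k$ | anchor 4 and $k$ | $\frac\alpha2+\frac\alpha2(x_k-a)$ |

These are linear rewards, with weight $\alpha/2$ on hidden arms and weights in $[0,\frac12]$ on the anchors. So Assumption 2.1 holds.

For an index vector $U$, let $e_k=U_k-1/2$, and let $e$ be the maximum of $e_k$ over hidden arms. Since $g\le1-\alpha$, the super arm $A_k$ is always at least as good as $B_k$. Hence
$$\max_Sr_U(S)=\tfrac12+\tfrac\alpha2(e-g)_+.$$
For $\theta\in\{a,g\}$, the rule $O_\theta$ returns $B$ if $e\le\theta$. Otherwise it returns $B_k$ for a maximizer $k$ of $e_k$. Both rules satisfy Assumption 2.2: the answer $B$ is valid whenever $e\le g$, and $B_k$ is valid whenever $e\ge a$, because then $e-a\ge\alpha(e-g)_+$. On inputs with an anchor below $1$, which never occur, let both rules be exact.

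There are $J=\lfloor(N-1)/2\rfloor\ge N/4$ periods, each made of $\gamma$ *cycles*. A cycle is a *first block* of $W$ rounds using $O_g$, followed by a *second block* of $W$ rounds using $O_a$. This takes $2\gamma WJ\le T$ rounds. Leftover rounds use $O_a$.

A *cell* is now a pair of a cycle and a hidden arm. A *bump* raises that arm's mean to $1/2+2g$ during the first block of that cycle. Each period gets at most one bump, so there are at most $N$ segments. For a cell, let $n$ count the plays of its arm in its first block.

### C.2 A Decomposition of the Regret

The benchmark $\alpha\max_Sr_{\mu_t}(S)$ equals $\alpha/2$, plus $\alpha^2g/2$ during a bump. The super arm $B$ earns $\alpha/2$. The super arm $B_k$ earns $\alpha/2-\alpha a/2$, plus $\alpha g$ while $k$ is bumped. By (2), forced steps earn at most $1/q\le\alpha/4$ on average.

Let $F$ count the forced steps, and let $V$ count the oracle steps that return some $B_k$. Then
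$$\mathcal R(T)\ge\mathbb E\Big[\frac\alpha4(F+aV)+\sum_{\text{bumps}}\alpha g\Big(\frac{\alpha W}2-n\Big)\Big].$$

Let $Y$ count the observations of hidden arms that are discarded from their windows. Each round observes at most one hidden arm, and each observation is discarded at most once. So $Y\le F+V$.

Write $F_j,V_j,Y_j$ for the counts in period $j$, and put $Z_j=F_j+a(V_j+Y_j)$. Then $\sum_jZ_j\le2(F+aV)$, and hence
$$\mathcal R(T)\ge\sum_{j=1}^J\mathbb E\Big[\frac\alpha8Z_j+\mathbb 1\{\text{period $j$ has a bump}\}\,\alpha g\Big(\frac{\alpha W}2-n\Big)\Big]. \tag{7}$$

### C.3 Cheap Periods Leave Most Cells Unobserved

Fix the choices for the periods before $j$, and let $\mathbb P_0$ be the law with no further bump. Put $\eta=\alpha/24$ and $u=\eta^2/(16g^2)$.

**Lemma C.1.** There is $\varepsilon>0$, depending only on $\alpha$, with the following property. If $\mathbb E_0Z_j\le\varepsilon a\gamma W$, then some cell of period $j$ has $\mathbb P_0(n>u)\le4\eta$.

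*Proof.* The hypothesis gives $\mathbb E_0F_j\le\varepsilon a\gamma W$ and $\mathbb E_0[F_j+V_j+Y_j]\le\varepsilon\gamma W$.

Independently of the interaction, draw a uniformly random cell, with arm $k$, and a uniformly random round $t$ of its second block. Put $s_0=\lceil4/\eta^2\rceil$, which is at most $W$ for large $C_\alpha$, and put $n_0=1/(100a^2)$. Consider five events.

1. Forced steps play $k$ more than $u$ times in the first block. By Markov's inequality, this has probability at most $\varepsilon aW/(\kappa u)\le64q\varepsilon/\eta^2$.
2. Some round in $[t-s_0,t]$ is a forced step or plays a hidden arm. This has probability at most $(s_0+1)\varepsilon$.
3. At least $n_0/8$ observations of $k$ in total are added or discarded during the cycle. This has probability at most $8\varepsilon W/(\kappa n_0)\le3200q\varepsilon$.
4. For some $s>s_0$, the $s$ rounds before $t$ contain $i\ge1$ observations of $k$, with mean below $\frac12-\sqrt{1.25\log s/i}$. All true means of $k$ are at least $1/2$. By the Azuma–Hoeffding inequality, this has probability at most $\sum_{s>s_0}s\cdot s^{-5/2}\le2/\sqrt{s_0}\le\eta$.
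5. The event $\mathcal G$ fails. This has probability at most $2T^{-5}$.

For small $\varepsilon$ and large $C_\alpha$, these probabilities sum to at most $4\eta$. Suppose that none of the events occurs. We show that no oracle step plays $k$ in the first block. Since event 1 does not occur, this gives $n\le u$, and averaging over cells proves the lemma.

Since event 2 does not occur, $O_a$ returns $B$ at round $t$. So $e_k\le a$, the index is not truncated, and the window size $n_k$ is positive. The last $s_0$ rounds contain no observation of $k$, so the window has age $s>s_0$. Since event 4 does not occur, (1) gives
$$a\ge e_k\ge\big(\sqrt{1.5}-\sqrt{1.25}\big)\sqrt{\frac{\log s}{n_k}}\ge\frac1{10\sqrt{n_k}}.$$
Thus $n_k\ge n_0$ and $\sqrt{\lambda/n_k}\le10a\sqrt\lambda$.

Define the *excess* of a window as the sum of $\mu_{k,t'}-1/2$ over the rounds $t'$ of its observations. Each term lies in $[0,2g]$. On $\mathcal G$, the excess at round $t$ is at most
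$$n_k\big(a+\sqrt{\lambda/n_k}\big)\le11a\sqrt\lambda\,n_k.$$

Now take any round of the first block. Since event 3 does not occur, its window differs from the window at round $t$ in fewer than $n_k/8$ observations. It therefore has size at least $7n_k/8$ and excess at most $(11a\sqrt\lambda+g/4)n_k$. By $\mathcal G$ and $b_k\le\lambda$, the value of $e_k$ at that round is at most
$$\frac87\Big(11a\sqrt\lambda+\frac g4\Big)+2\sqrt{\frac{8\lambda}{7n_k}}\le\frac27g+34a\sqrt\lambda\le g.$$
The last step uses $g/a=h^{1/5}\ge48\sqrt\lambda$. So $O_g$ does not return $B_k$. ∎

### C.4 Completing the Proof

Treat the periods in order. If $\mathbb E_0Z_j>\varepsilon a\gamma W$, give period $j$ no bump. Its term in (7) is then at least $\alpha\varepsilon a\gamma W/8$.

Otherwise put a bump in the cell of Lemma C.1. Since $4g\sqrt u=\eta$, Lemma B.2 gives $\mathbb P_1(n>u)\le5\eta$. Therefore
$$\mathbb E_1n\le u+5\eta W\le6\eta W=\alpha W/4,$$
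and the term in (7) is at least $\alpha^2gW/4$.

Both bounds are at least $c_\alpha Kh^{3/5}$. Summing over the $J\ge N/4$ periods proves the theorem for $\alpha<1$.

For $\alpha=1$, drop the condition $g\le1-\alpha$ and lower the reward of $B_k$ to
$$\tfrac12+\tfrac12\min\{x_k-a,\ (x_k-g)_+\}.$$
Assumption 2.1 and the formula for $\max_Sr_U(S)$ still hold. The rules $O_a$ and $O_g$ are now both exact, and differ only in how they break ties. Each hidden arm takes only two mean values, so the super-arm reward can still be realized as an affine function of the observed base reward. Inequality (7) remains valid because the benchmark is unchanged and the reward of $B_k$ has only decreased. The rest of the proof is the same. ∎
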